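# The Exact Information Cost of Manipulation-Resistance for Randomized Recommenders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender system is $(n,c)$-robust if $n$ fake identities cannot raise its expected total prediction error by more than $c$. Resnick and Sami showed that robustness costs $\Omega(\log\frac nc)$ units of information per genuine rater, with leading constant $1/32$. We determine the worst-case cost exactly, for binary labels, quadratic loss, and recommenders that may randomize and have unlimited computation. Our formula covers every $n$, every $c>0$, and every number $k$ of genuine raters. It is always within $c$ of $-\frac k2\ln(1-e^{-2c/n})$, even if no attack takes place. The lower bound needs robustness only against random noise, while the matching recommender withstands arbitrary sybil ratings. We also prove a logarithmic lower bound for each informative rater type, and we extend the exact formula to smooth strictly proper scoring rules.

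**Categories and Subject Descriptors:** I.2.6 [Computing Methodologies]: Artificial Intelligence—Learning

**General Terms:** Algorithms, Theory

**Keywords:** Recommender systems, sybil attacks, information loss, aggregating algorithm

## 1. INTRODUCTION

A recommender system that accepts ratings from strangers must decide how quickly to believe them. If it believes them at once, anyone who can open many accounts can corrupt its predictions. If it believes them slowly, it wastes what honest newcomers know.

We study this tension in the model of Resnick and Sami [11]. Raters report signals about items, and the recommender predicts whether a target person will like each item. An attacker may add ratings under fake identities, called *sybils*. The recommender is $(n,c)$-robust if $n$ sybils can increase its expected total squared error by at most $c$.

Resnick and Sami gave bounds in both directions. Their Influence Limiter [10] runs on top of an existing recommender and loses $O(\log\frac nc)$ units of information per rater. Their lower bound [11, Theorem 9] concerns $n$ genuine raters, each of whose ratings moves the correct prediction from $\frac12$ to $\frac12\pm b$, mixed with $n$ sybils. It puts the total information loss at no less than

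$$
n\cdot\frac{\ln(n/c)+\ln(b^2/32)}{32}. \tag{1}
$$

(The printed statement has $c/n$ where its derivation gives $n/c$.) This is positive only when $n/c>128$. They observed that the constants in their two bounds are far apart, and asked for algorithms that narrow the gap. We know of no later improvement of (1).

This paper finds the exact cost for randomized recommenders. Per genuine rater, it is essentially

$$
\Phi=-\tfrac12\ln\bigl(1-e^{-2c/n}\bigr)\;\ge\;\tfrac12\ln\frac n{2c}.
$$

For $n=1000$ and $c=1$, bound (1) gives less than $0.065$ per rater, whereas $\Phi\approx3.11$. More precisely, suppose there are at most $k$ genuine raters and at most $a\le n$ sybils actually appear. Theorem 12 shows that making a given recommender $(n,c)$-robust costs, in the worst case, exactly

$$
V=\frac12\ln\sum_{m\ge0}\binom{k+m-1}{m}\exp\left(-2c\left\lceil\frac{(m-a)^+}{n}\right\rceil\right). \tag{2}
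$$

In the setting of (1), where $k=a=n$, we have $V\ge n\Phi$. With no attacker present we still have $V\ge k\Phi-c$. Thus the mere possibility of $n$ sybils imposes a logarithmic cost, even on a system with a single rater.

The lower bound holds for deterministic and randomized recommenders alike. It applies the robustness guarantee repeatedly, so as to hide the genuine raters among far more than $n$ uninformative identities, and then charges the recommender for the entropy of their positions. The value $V$ is approached as the raters become weakly informative. A variant of the argument gives a logarithmic bound for each fixed informative rater type (Theorem 8). For every $b$, that bound is more than eleven times (1) whenever (1) is positive.

The upper bound applies Vovk's aggregating algorithm [13] to subsets of identities. The usual regret guarantee does not imply robustness, because damage is measured against the recommender's own unattacked run, which may be much better than its guarantee. We randomize the predictions so that the guarantee holds with equality. The resulting recommender is not computationally efficient.

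## 2. THE MODEL

Sections 2.1–2.3 restate the model of [11]. Section 2.4 defines the quantity we compute. Logarithms are natural, $h$ is the binary entropy, and $\mathrm{KL}(p\|q)$ is the relative entropy between Bernoulli distributions with means $p$ and $q$. We write $[j]=\{1,\dots,j\}$.

### 2.1 Predictions and Scores

The target gives each item a label $y\in\{0,1\}$. A prediction $q\in[0,1]$ incurs the loss $(q-y)^2$, and losses are summed over items. If $y=1$ with probability $p$, then predicting $q$ instead of $p$ raises the expected loss by $(q-p)^2$.

### 2.2 Information Structures

**Definition 1.** An *information structure* $\mathcal P$ consists of:

- a finite state space, with a probability distribution and a label for each state;
- finitely many genuine raters, each with a *type*, which is a function from states to signals;
- a finite *schedule* of events of the forms "rater $r$ rates item $i$" and "item $i$ is labeled".

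Each rater rates an item at most once, and each item is labeled once, after all its ratings.

Items receive independent states, and genuine raters report their signals. A *history* is the list of events with the signals and labels filled in. We list label events explicitly so that unrated items, which also occur in [11], are labeled at a definite time.

Just before each label, a recommender $R$ makes a prediction from the item's name, the history so far, and private random coins. It does not see the rest of the schedule. We write $L(R,H)$ for its total loss on a history $H$, averaged over its coins, and $L(R,\mathcal P)$ for the expectation of this under $\mathcal P$. The *ideal recommender* knows $\mathcal P$ and predicts the conditional probability of label 1 given the genuine ratings. Its expected loss is $L^*(\mathcal P)$.

### 2.3 Attacks and Robustness

**Definition 2.** An *$n$-sybil attack* inserts ratings of items not yet labeled, using at most $n$ new identities, and changes nothing else. It may depend on the states of all items and on past predictions.

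In a *random noise attack*, the insertions occur at fixed positions and each sybil poses as some type. It reports that type's signal for a fresh state, drawn conditionally on the item's earlier genuine ratings.

Let $L(R,\mathcal P,A)$ be the expected loss under the attack $A$. The *expected damage* and the *information loss* are

$$
ED(R,\mathcal P,A)=L(R,\mathcal P,A)-L(R,\mathcal P),\qquad IL(R,\mathcal P,A)=L(R,\mathcal P,A)-L^*(\mathcal P).
$$

**Definition 3.** $R$ is *$(n,c)$-robust* if $ED(R,\mathcal P,A)\le c$ for every structure $\mathcal P$ and every $n$-sybil random noise attack $A$. It is *fully $(n,c)$-robust* if this holds for all $n$-sybil attacks.

The first of these notions is Definition 4 of [11].

### 2.4 The Cost of Robustness

A recommender can lose information for reasons unrelated to sybils, such as having to learn the raters' types. To isolate the cost of robustness we follow [10] and compare with a *base recommender* $B$, which need not be robust. Throughout, $n,k\ge1$ and $0\le a\le n$ are integers, and $c>0$.

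**Definition 4.** The *cost of robustness* is

$$
\mathrm{Cost}(n,c,k,a)=\sup_B\ \inf_R\ \sup_{\mathcal P,A}\ \bigl[L(R,\mathcal P,A)-L(B,\mathcal P)\bigr].
$$

Here $B$ is deterministic, $R$ is $(n,c)$-robust and may be randomized, $\mathcal P$ has at most $k$ genuine raters, and $A$ is an $a$-sybil random noise attack.

When $B$ is ideal on $\mathcal P$, the bracket is $IL(R,\mathcal P,A)$. This will be the case in all our lower bounds.

For integers $m\ge0$ and real $\gamma>0$, define

$$
\rho(m)=\left\lceil\frac{(m-a)^+}{n}\right\rceil,\qquad
V_\gamma=\gamma\ln\sum_{m\ge0}\binom{k+m-1}{m}e^{-c\rho(m)/\gamma},\qquad
\Phi_\gamma=-\gamma\ln\bigl(1-e^{-c/(\gamma n)}\bigr).
$$

Thus $V=V_{1/2}$ and $\Phi=\Phi_{1/2}$.

**Lemma 1.** *$V_\gamma$ is continuous and increasing in $\gamma$, and tends to infinity with $\gamma$. Moreover,*

$$
k\Phi_\gamma-c\Bigl(1-\frac an\Bigr)\le V_\gamma\le k\Phi_\gamma+\frac{ca}n,
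\qquad
0\le\Phi_\gamma-\gamma\ln\frac{\gamma n}c\le\frac c{2n}.
$$

*Proof.* We have

$$
\frac{m-a}n\le\rho(m)\le\frac{m+n-a}n. \tag{3}
$$

The bounds on $V_\gamma$ follow from (3) and the identity $\sum_m\binom{k+m-1}{m}x^m=(1-x)^{-k}$. The bounds on $\Phi_\gamma$ follow from $xe^{-x/2}\le1-e^{-x}\le x$. Finally, the series defining $V_\gamma$ exceeds 1, increases with $\gamma$, and converges uniformly for bounded $\gamma$. ∎

Let $\mathcal S$ be the family of $k$-element sets of positive integers. For $S\in\mathcal S$, put $m(S)=\max S-k$. Exactly $\binom{k+m-1}{m}$ sets have $m(S)=m$, so

$$
\mu_\gamma(S)=\exp\Bigl(-\frac{V_\gamma+c\rho(m(S))}{\gamma}\Bigr) \tag{4}
$$

is a probability distribution on $\mathcal S$. By (3), $\max S$ has finite mean under it. This distribution will serve both as the adversary's strategy and as the recommender's prior.

## 3. LOWER BOUNDS ON INFORMATION LOSS

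We first bound the loss incurred in learning whether one identity is informative. In Section 3.2 we show that a robust recommender must pay for many such identities, whether or not they appear.

### 3.1 The loss on a single identity

Fix a rater type, and let $P$ be the joint law of its signal $s$ and the label $y$. Let $\nu$ be the law of $s$, and put $v=P(y=1)$ and $p_s=P(y=1\mid s)$. We assume the type is *informative*, meaning that $s$ and $y$ are not independent. Let $Q$ be the product of the two marginals. It is the law produced by a random noise sybil that poses as this type on an otherwise unrated item. Define

$$
\Delta=\sum_s\nu(s)(p_s-v)^2,\qquad I=\sum_s\nu(s)\,\mathrm{KL}(p_s\|v),\qquad \kappa=\frac\Delta I,\qquad \beta=\sum_{s,y}\sqrt{P(s,y)Q(s,y)}.
$$

Then $0<\beta<1$. The *type of bias $b$*, used in [11], has two equally likely signals $\pm$ with $p_\pm=\frac12\pm b$, where $0<b<\frac12$.

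Consider the following experiment. A hidden bit $\theta$ equals 1 with probability $\varepsilon$. Then $T$ pairs $(s_t,y_t)$ are drawn independently, from $P$ if $\theta=1$ and from $Q$ if $\theta=0$. The correct prediction $p_t^*$ is $p_{s_t}$ in the first case and $v$ in the second. A predictor chooses $q_t$ from the earlier pairs, the signal $s_t$, and independent randomness.

**Definition 5.** $r_T(\varepsilon)$ is the infimum of $\mathbb E\sum_{t=1}^T(q_t-p_t^*)^2$ over all predictors.

Let $\pi_t$ be the posterior probability that $\theta=1$ after $t$ pairs, and put $\bar p_t(s)=\pi_tp_s+(1-\pi_t)v$.

**Lemma 2.** *We have $r_T(\varepsilon)=\Delta\sum_{t=0}^{T-1}\mathbb E[\pi_t(1-\pi_t)]$ and $\mathbb E\,h(\pi_T)\le\beta^T$.*

*Proof.* The signal has the same law under $P$ and $Q$, so seeing $s_{t+1}=s$ does not change the posterior. The conditional mean of $p_{t+1}^*$ is then $\bar p_t(s)$, and its conditional variance is $\pi_t(1-\pi_t)(p_s-v)^2$. This gives the first claim.

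For the second, the inequality $\ln(1+x)\le\sqrt x$ gives $\pi\ln(1/\pi)\le\sqrt{\pi(1-\pi)}$, and hence $h(\pi)\le2\sqrt{\pi(1-\pi)}$. Summing over all sequences $\mathbf u$ of $T$ pairs,

$$
\mathbb E\sqrt{\pi_T(1-\pi_T)}=\sum_{\mathbf u}\sqrt{\varepsilon P^{T}(\mathbf u)\,(1-\varepsilon)Q^{T}(\mathbf u)}=\sqrt{\varepsilon(1-\varepsilon)}\,\beta^T\le\tfrac12\beta^T.\qquad∎
$$

The next lemma shows that each unit of entropy removed from $\theta$ must be paid for in loss.

**Lemma 3.** *For the type of bias $b$, we have $r_T(\varepsilon)\ge\gamma_b\,(h(\varepsilon)-\beta^T)$, where $\gamma_b=\frac12-2b^2$.*

*Proof.* Given the first $t$ pairs, the expectation of $h(\pi_t)-h(\pi_{t+1})$ is the mutual information between $\theta$ and the next pair. The signal is independent of $\theta$, so this equals

$$
\sum_s\nu(s)\bigl[\pi_t\,\mathrm{KL}(p_s\|\bar p_t(s))+(1-\pi_t)\,\mathrm{KL}(v\|\bar p_t(s))\bigr]. \tag{5}
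$$

For $p,q\in[\frac12-b,\frac12+b]$,

$$
\mathrm{KL}(p\|q)=\int_q^p\frac{p-u}{u(1-u)}\,du\le\frac{(p-q)^2}{\gamma_b}. \tag{6}
$$

Hence (5) is at most $\Delta\pi_t(1-\pi_t)/\gamma_b$. Take expectations, sum over $t$, and apply Lemma 2. ∎

Lemma 3 is strongest for weak raters. The following estimate applies to any rater.

**Lemma 4.** *For every informative type and $0<\varepsilon<1$, we have $r_T(\varepsilon)\ge\kappa\,(\varepsilon\ln\frac1\varepsilon-\beta^T)$.*

*Proof.* Write $\mathbb E_1$ for expectation given $\theta=1$. For any function $F$ of the first $t$ pairs, $\mathbb E[\pi_tF]=\varepsilon\,\mathbb E_1F$. By Bayes' rule and the convexity of $\mathrm{KL}$ in its second argument,

$$
\mathbb E_1\Bigl[\ln\frac{\pi_{t+1}}{\pi_t}\Bigm|\text{first }t\text{ pairs}\Bigr]=\sum_s\nu(s)\,\mathrm{KL}(p_s\|\bar p_t(s))\le(1-\pi_t)I.
$$

Taking expectations, summing over $t$, and multiplying by $\varepsilon$ gives

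$$
I\sum_{t=0}^{T-1}\mathbb E[\pi_t(1-\pi_t)]\ge\varepsilon\ln\frac1\varepsilon-\mathbb E\Bigl[\pi_T\ln\frac1{\pi_T}\Bigr].
$$

The last expectation is at most $\mathbb E\,h(\pi_T)$, so Lemma 2 completes the proof. ∎

### 3.2 Loss bounds for $n$-sybil attacks

We now build the hard instances for a fixed informative type and a fixed $T$. A state is a triple $(s,y,s')$, where $(s,y)\sim P$ and, independently, $s'\sim\nu$. Its label is $y$. An *informative* rater observes $s$, and a *blank* rater observes $s'$.

For $S\in\mathcal S$, the structure $\mathcal P(S)$ has $\max S$ consecutive blocks of $T$ items each. Item names do not depend on $S$. For each $j\in S$, an informative rater named $j$ rates each item of block $j$ immediately before it is labeled. These are the $k$ genuine raters. The remaining $m=m(S)$ blocks, with indices $j_1<\dots<j_m$, are unrated.

The random noise attack $A(S)$ uses sybils named $j_1,\dots,j_{\min(a,m)}$. Each poses as an informative rater and rates its own block in the same way. If $a=0$, the attack is empty.

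For the analysis, let $\mathcal P_i(S)$ be $\mathcal P(S)$ with genuine blank raters named $j_1,\dots,j_i$ added, each rating its own block. In $\mathcal P_m(S)$ every block is rated. Blank raters do not affect ideal predictions, so all these structures have the same ideal loss. Put

$$
X(S)=L(R,\mathcal P_m(S))-L^*(\mathcal P(S)).
$$

**Lemma 5.** *If $R$ is $(n,c)$-robust, then $IL(R,\mathcal P(S),A(S))\ge X(S)-c\rho(m(S))$.*

*Proof.* Write $L_i=L(R,\mathcal P_i(S))$. Let $i\le i'\le\min(i+n,m)$. Attack $\mathcal P_i(S)$ with random noise sybils named $j_{i+1},\dots,j_{i'}$, each posing as an informative rater on its own block. The resulting history has the same law as the unattacked history of $\mathcal P_{i'}(S)$. Robustness on the structure $\mathcal P_i(S)$ therefore gives $L_{i'}\le L_i+c$.

For the same reason, $L(R,\mathcal P(S),A(S))=L_{\min(a,m)}$. We can pass from $\min(a,m)$ to $m$ in $\rho(m)$ steps of size at most $n$. Hence $L_m\le L_{\min(a,m)}+c\rho(m)$. ∎

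**Lemma 6.** *Draw $S$ from a distribution $\mu$ on $\mathcal S$ with $\mathbb E\max S<\infty$, and let $\varepsilon_j=\Pr(j\in S\mid S\cap[j-1])$. If $R$ is $(n,c)$-robust, then*

$$
\mathbb E\,IL(R,\mathcal P(S),A(S))\ge\mathbb E\sum_{j\le\max S}r_T(\varepsilon_j)-c\,\mathbb E\rho(m(S)).
$$

*Proof.* $X(S)$ is the expected sum of $(q-p^*)^2$ over the items of $\mathcal P_m(S)$, where $q$ is the prediction of $R$ and $p^*$ is the ideal prediction.

Fix $j$ and condition on $S\cap[j-1]$. This determines whether block $j$ exists: it does exactly when $|S\cap[j-1]|<k$. If it exists, its ratings and labels follow the experiment of Section 3.1 with $\theta=\mathbf 1\{j\in S\}$ and prior $\varepsilon_j$.

Under this conditioning, the history of the earlier blocks and the coins of $R$ are independent of $\theta$ and of the pairs in block $j$. They serve only as independent randomness. So block $j$ contributes at least $r_T(\varepsilon_j)$ in conditional expectation. Sum these nonnegative contributions over $j$ and apply Lemma 5. ∎

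Choosing the distribution (4) gives the main lower bound.

**Theorem 7.** *Let $R$ be $(n,c)$-robust, and use the type of bias $b$. For every $\delta>0$ there are $T$ and $S$ such that*

$$
IL(R,\mathcal P(S),A(S))\ge V_{\gamma_b}-\delta.
$$

*Consequently, the supremum of the information loss of $R$, over structures with $k$ genuine raters and $a$-sybil random noise attacks, is at least $V$.*

*Proof.* Let $\gamma=\gamma_b$ and $\mu=\mu_\gamma$. Apply the chain rule for entropy to the bits $\mathbf 1\{j\in S\}$, and then use (4):

$$
\mathbb E\sum_{j\le\max S}h(\varepsilon_j)=\mathbb E\ln\frac1{\mu(S)}=\frac{V_\gamma+c\,\mathbb E\rho(m(S))}\gamma.
$$

Lemmas 3 and 6 now give

$$
\mathbb E\,IL(R,\mathcal P(S),A(S))\ge V_\gamma-\gamma\beta^T\,\mathbb E\max S.
$$

For large $T$ the subtracted term is below $\delta$, and some $S$ attains at least the mean. The last claim follows by letting $b\to0$ and using Lemma 1. ∎

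Resnick and Sami argued informally that their bound extends beyond their particular raters [11, Section 4]. The next theorem establishes such a bound for every informative type, with an explicit number of ratings per rater.

**Theorem 8.** *Fix an informative type with $\kappa n>c$, and let $T\ge2\ln(\kappa n/c)/\ln(1/\beta)$. For every $(n,c)$-robust $R$ there is an $S$ such that*

$$
IL(R,\mathcal P(S),A(S))\ge k\kappa\ln\frac{\kappa n}{ec}-c\Bigl(1-\frac an\Bigr).
$$

*Here $\kappa\ge v(1-v)$ always, and $\kappa\ge1/(4\ln2)>0.36$ if $v=\frac12$.*

*Proof.* Put $\varepsilon=c/(\kappa n)$, so that $\beta^T\le\varepsilon^2$. Let $S$ be the positions of the first $k$ successes in independent trials with success probability $\varepsilon$. Then $\varepsilon_j=\varepsilon$ for $j\le\max S$, and $\mathbb E\max S=k/\varepsilon$. By Lemma 4,

$$
\mathbb E\sum_{j\le\max S}r_T(\varepsilon_j)\ge k\kappa\Bigl(\ln\frac1\varepsilon-\varepsilon\Bigr).
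$$

Since $\mathbb E\,m(S)=k(1-\varepsilon)/\varepsilon$, inequality (3) gives

$$
c\,\mathbb E\rho(m(S))\le k\kappa(1-\varepsilon)+c\Bigl(1-\frac an\Bigr).
$$

Subtract and apply Lemma 6.

The first estimate for $\kappa$ follows from $\mathrm{KL}(p\|v)\le(p-v)^2/(v(1-v))$. For the second, the expansion $\mathrm{KL}(\frac12+x\|\frac12)=\sum_{i\ge1}\frac{(2x)^{2i}}{2i(2i-1)}$ shows that $\mathrm{KL}(\frac12+x\|\frac12)/x^2$ is largest at $|x|=\frac12$, where it equals $4\ln2$. ∎

**Remark.** Take $k=a=n$ and the type of bias $b$. If (1) is positive, then $\kappa n>c$, and Theorem 8 gives $n\kappa\ln(\kappa n/(ec))$. Since $\kappa/e>b^2/32$, this exceeds (1) by a factor of at least $32\kappa>11$. It also does not deteriorate as $b\to0$.

## 4. A MATCHING UPPER BOUND

We first construct a recommender whose expected loss on every history is given by an exact formula. We then choose its prior so that sybils can change this formula only slightly.

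### 4.1 A recommender with an exact loss formula

It is classical that some prediction has loss *at most* the quantity $g_y$ below for both labels [13]. We need equality.

**Lemma 9.** *Let $x$ be a random variable with finitely many values in $[0,1]$, and put $g_y=-\frac12\ln\mathbb E\,e^{-2(x-y)^2}$ for $y\in\{0,1\}$. There is a random prediction $q\in[0,1]$ with $\mathbb E(q-y)^2=g_y$ for both values of $y$.*

*Proof.* Both $g_0$ and $g_1$ lie in $[0,1]$, so $z=(1+g_0-g_1)/2$ does too. Put

$$
d=g_0-z^2=g_1-(1-z)^2.
$$

It suffices to find $q\in[0,1]$ with mean $z$ and variance $d$.

Jensen's inequality gives $g_0+g_1\le\mathbb E[x^2+(1-x)^2]\le1$. This rearranges to $d\le z(1-z)$.

To see that $d\ge0$ we use a standard argument (see [2]). Let $Y$ be a Bernoulli variable with mean $z$, independent of $x$. Then

$$
(z-Y)^2-(x-Y)^2=2(x-z)(Y-z)-(x-z)^2.
$$

Hoeffding's lemma [1] states that $\mathbb E\,e^{t(Y-z)}\le e^{t^2/8}$ for all real $t$. Applying it with $t=4(x-z)$, and then averaging over $x$, gives

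$$
1\ge\mathbb E\,e^{2(z-Y)^2-2(x-Y)^2}=\mathbb E\,e^{2(z-Y)^2-2g_Y}=e^{-2d}.
$$

Now take $q=z+\tau(Y-z)$, where $\tau=\sqrt{d/(z(1-z))}\in[0,1]$, with $\tau=0$ if $z\in\{0,1\}$. ∎

Give each identity in a history a *rank* $1,2,\dots$ according to the order of first ratings. For a set $S$ of positive integers, let $H|S$ be the history obtained from $H$ by deleting all ratings by identities whose rank is not in $S$. Labels are kept.

**Definition 6.** Let $B$ be a base recommender and $w$ a probability distribution on sets of positive integers. *Expert $S$* predicts what $B$ predicts on $H|S$, where $H$ is the history so far. Before each label, the *subset mixture* $R_{B,w}$ does the following.

1. It reweights $w$ by $e^{-2\ell(S)}$ and normalizes, where $\ell(S)$ is the loss of expert $S$ so far.
2. It lets $x$ be the prediction of an expert drawn from this distribution.
3. It applies Lemma 9 to the law of $x$ and outputs $q$, using fresh coins.

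Only finitely many ranks have appeared at any time, so $x$ takes finitely many values. Define

$$
M(H)=-\tfrac12\ln\mathbb E_{S\sim w}\,e^{-2L(B,H|S)}.
$$

**Lemma 10.** *For every structure $\mathcal P$ and every attack $A$, possibly empty, $L(R_{B,w},\mathcal P,A)=\mathbb E\,M(H')$, where $H'$ is the history under the attack.*

*Proof.* Let $\ell_t(S)$ be the loss of expert $S$ on the first $t$ labels, and let $Z_t=\mathbb E_{S\sim w}\,e^{-2\ell_t(S)}$. Condition on the states of all items and on everything that precedes the $t$th prediction. This fixes the label $y_t$ and the law of $x$, while the coins for the prediction are still fresh. By Lemma 9, the conditional expected loss is

$$
g_{y_t}=-\tfrac12\ln(Z_t/Z_{t-1}).
$$

Since $Z_0=1$, these terms sum to $M(H')$. ∎

### 4.2 The exact cost

**Theorem 11.** *For every base recommender $B$, the subset mixture $R$ with prior $w=\mu_{1/2}$ is fully $(n,c)$-robust. If $\mathcal P$ has at most $k$ genuine raters and $A$ is any $a$-sybil attack, then*

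$$
L(R,\mathcal P,A)\le L(B,\mathcal P)+V.
$$

*Proof.* Let $H'$ be a history in which $j\le n$ sybils appear. Let $H$ be the same history with their ratings deleted, and let $N$ be the number of raters in $H$. At this stage $N$ is arbitrary.

For $i\le N$, let $\sigma(i)$ be the rank in $H'$ of the rater with rank $i$ in $H$. For $i>N$, put $\sigma(i)=i+j$. The map $\sigma$ is strictly increasing, satisfies $\sigma(i)\le i+j$, and never takes the rank of a sybil. It therefore acts injectively on $\mathcal S$, and

$$
H'|\sigma(S)=H|S,\qquad m(\sigma(S))\le m(S)+j. \tag{7}
$$

The function $\rho$ is nondecreasing and satisfies $\rho(m+n)\le\rho(m)+1$. So (4) gives $w(\sigma(S))\ge e^{-2c}w(S)$, and

$$
e^{-2M(H')}\ge\sum_{S\in\mathcal S}w(\sigma(S))\,e^{-2L(B,H|S)}\ge e^{-2c}\,e^{-2M(H)}.
$$

Thus $M(H')\le M(H)+c$. Under any attack, $H$ has the law of the unattacked history. Applying Lemma 10 to both runs proves full robustness.

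Now suppose $N\le k$ and $j\le a$, and take $S=[k]$. By (7), $H'|\sigma(S)=H$ and $m(\sigma(S))\le a$. Hence $w(\sigma(S))=e^{-2V}$. Keeping only this term in $M(H')$ gives $M(H')\le L(B,H)+V$, and Lemma 10 finishes the proof. ∎

Combining the two bounds yields our main result.

**Theorem 12.** *For all integers $n,k\ge1$ and $0\le a\le n$, and all $c>0$,*

$$
\mathrm{Cost}(n,c,k,a)=V,
$$

*where $V$ is given by (2). The value is unchanged if Definition 4 requires full robustness and allows arbitrary $a$-sybil attacks. In particular, the cost is within $c$ of $k\Phi$.*

*Proof.* Theorem 11 gives the upper bound in both versions. For the lower bound, let $B_b$ predict $\frac12\pm b$ on an item whose only rating is $\pm$, and $\frac12$ otherwise. It is ideal on every structure $\mathcal P(S)$ built from the type of bias $b$. Theorem 7 therefore gives $\mathrm{Cost}\ge V_{\gamma_b}$ in both versions. Let $b\to0$ and apply Lemma 1. ∎

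The prior in Theorem 11 depends on $k$ and $a$, which a designer may not know. A simpler prior is nearly optimal for all their values at once.

**Theorem 13.** *Let $w$ include each rank independently with probability $\varepsilon=1-e^{-2c/n}$, and let $R=R_{B,w}$. For all $k$ and $j$, every structure with $k$ genuine raters, and every $j$-sybil attack,*

$$
ED(R,\mathcal P,A)\le\frac{jc}n,\qquad L(R,\mathcal P,A)\le L(B,\mathcal P)+k\Phi+\frac{jc}n.
$$

*Thus $R$ is fully $(n,c)$-robust, and its worst-case excess loss is within $c$ of $\mathrm{Cost}(n,c,k,a)$ for every $k$ and every $a\le n$.*

*Proof.* If $U$ is the set of identities in a history $H$, then

$$
e^{-2M(H)}=\sum_{G\subseteq U}\varepsilon^{|G|}(1-\varepsilon)^{|U|-|G|}\,e^{-2L(B,H|G)}, \tag{8}
$$

where $H|G$ keeps only the ratings by members of $G$. Let $H'$ and $H$ be the histories with and without the sybils. In the sum for $H'$, keep only the sets that contain no sybil. This gives $M(H')\le M(H)+jc/n$. In the sum for $H$, keep only $G=U$. This gives $M(H)\le L(B,H)+k\Phi$. Now apply Lemma 10, and then Lemma 1 for the last claim. ∎

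### 4.3 Other scoring rules

Call a loss $\lambda(y,q)\ge0$, defined for predictions $q\in(0,1)$, *smooth and strictly proper* if

$$
\partial_q\lambda(y,q)=(q-y)f(q)
$$

for a continuous positive function $f$. Put $\Gamma=\sup_q q(1-q)f(q)$. The quadratic loss has $f=2$ and $\Gamma=\frac12$. The logarithmic loss has $f(q)=1/(q(1-q))$ and $\Gamma=1$.

Define the cost as before, using $\lambda$. Since expected losses may now be infinite, we read robustness as $L(R,\mathcal P,A)\le L(R,\mathcal P)+c$.

**Theorem 14.** *For a smooth strictly proper loss, $\mathrm{Cost}(n,c,k,a)=V_\Gamma$ if $\Gamma<\infty$, and the cost is infinite otherwise. For the logarithmic loss, a deterministic recommender attains the cost.*

*Proof.* *Lower bound.* Predicting $q$ when the correct prediction is $p$ now raises the expected loss by

$$
D(p,q)=\int_q^p(p-u)f(u)\,du\ge0.
$$

Use $D(p_t^*,q_t)$ in Definition 5. Lemmas 5 and 6 then hold with the same proofs.

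Choose an interval $[v-b,v+b]\subset(0,1)$, and take the type with two equally likely signals and $p_\pm=v\pm b$. Let $\gamma$ be the minimum of $u(1-u)f(u)$ on this interval. The integral in (6) shows that $D(p,q)\ge\gamma\,\mathrm{KL}(p\|q)$ for $p,q$ in the interval.

By properness, the best prediction in the experiment of Section 3.1 is still $\bar p_t(s)$. Its conditional expected excess loss is therefore at least $\gamma$ times (5). Summing over $t$ gives $r_T(\varepsilon)\ge\gamma(h(\varepsilon)-\beta^T)$. The proofs of Theorems 7 and 12 now give $\mathrm{Cost}\ge V_\gamma$. By choosing $v$ and then taking $b$ small, we can make $\gamma$ approach $\Gamma$. Lemma 1 gives the lower bound in both cases.

*Upper bound.* Suppose $\Gamma<\infty$, and let $x$ take finitely many values in $(0,1)$. It suffices to prove the analogue of Lemma 9 for

$$
g_y=-\Gamma\ln\mathbb E\,e^{-\lambda(y,x)/\Gamma}.
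$$

Lemma 10 and Theorem 11 then follow, with the rate 2 replaced by $1/\Gamma$ and with prior $\mu_\Gamma$. Let $x_-$ and $x_+$ be the least and greatest values of $x$. We may assume $x_-<x_+$.

The curve $q\mapsto(e^{-\lambda(0,q)/\Gamma},e^{-\lambda(1,q)/\Gamma})$ has slope

$$
-\frac{1-q}q\,e^{(\lambda(0,q)-\lambda(1,q))/\Gamma}.
$$

The logarithm of the absolute value of this slope has derivative $f(q)/\Gamma-1/(q(1-q))\le0$. The first coordinate decreases with $q$, so the curve is the graph of a concave function. Hence some $q^*\in[x_-,x_+]$ satisfies $\lambda(0,q^*)=g_0$ and $\lambda(1,q^*)\le g_1$. For the logarithmic loss the curve is a line, so equality holds and we simply predict $q^*$.

In general, the curve $q\mapsto(\lambda(0,q),\lambda(1,q))$ has slope $-(1-q)/q$, so it is the graph of a convex decreasing function. Let $\varphi$ be the decreasing affine function that describes its chord from $q=x_-$ to $q=x_+$. Jensen's inequality gives $g_y\le\mathbb E\lambda(y,x)$, and so

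$$
g_1\le\mathbb E\lambda(1,x)\le\varphi(\mathbb E\lambda(0,x))\le\varphi(g_0).
$$

The point $(g_0,\varphi(g_0))$ lies on the chord, so it is the expected loss vector of a random choice between $x_-$ and $x_+$. The point $(g_0,g_1)$ lies between it and the loss vector of $q^*$. A random choice among $x_-$, $x_+$ and $q^*$ therefore has expected loss vector exactly $(g_0,g_1)$. ∎

## 5. DISCUSSION AND FUTURE WORK

The lower bound uses only random guessing, while the upper bound allows attackers who know future labels and watch past predictions. In the worst case, then, protection against these stronger attackers costs no additional information. The lower bound does rely on robustness holding for every structure, as Definition 4 of [11] demands, including structures with uninformative genuine raters. A designer who could rule out such raters might do better.

Resnick and Sami asked how redundancy among raters affects the cost. Equation (8) gives a partial answer. Keeping the term for a set $G$ of the $k$ genuine raters bounds the unattacked loss by

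$$
\mathbb E\,L(B,H|G)+|G|\Phi+(k-|G|)\frac cn.
$$

If a few raters carry all the information, the logarithmic cost is paid only for those few. We have no matching lower bound for a prescribed pattern of redundancy.

Our upper bound has three limitations. First, the subset mixture may run exponentially many copies of $B$, so it is not a practical replacement for the Influence Limiter. Second, it bounds damage in expectation, as Definition 3 requires, but not for every outcome of its coins. Third, under quadratic loss it randomizes. Predicting the mean $z$ in Lemma 9 preserves the loss bounds of Theorems 11 and 13. However, this may help the unattacked run more than the attacked run, so our proof of robustness no longer applies. We leave open whether deterministic recommenders can attain $V$ under quadratic loss.

## 6. OTHER RELATED WORK

Our tools come from prediction with expert advice [1]. Exponential weighting with a prior, and the telescoping sum in Lemma 10, are Vovk's [13, 14]. The quantity $g_y$ is often called the mix loss [4]. The constant $\Gamma$ is the optimal coefficient of $\ln N$ in the regret against $N$ experts, as shown by Haussler, Kivinen and Warmuth [6] and by Vovk [14]. The concavity calculation in Theorem 14 and the use of nearly identical predictions in lower bounds come from that literature. Koolen [7] studies tradeoffs among the regrets to different experts under absolute loss. These works compare a learner with fixed experts, whereas robustness compares two runs of the same learner.

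Bounding prediction loss from below by mutual information is standard in universal coding; see Merhav and Feder [9]. The repeated use of robustness in Lemma 5 resembles the group privacy argument in differential privacy [5]. The device of giving informative raters and sybils disjoint blocks of items is from [11].

Among later studies of manipulation, the closest in technique is that of Van Roy and Yan [12]. They bound the Kullback–Leibler distortion of *linear* collaborative filters in terms of the fraction of manipulated data. They use the fact that the attacked model contains the honest model as a mixture component, and the same idea underlies Theorems 11 and 13. Their measure of harm differs from $(n,c)$-robustness. Kutty and Sami [8] apply prediction market ideas to learning from sequential advice. Yu et al. [15] study sybil-resistant selection of good objects, and Christiano [3] gives regret guarantees for groups of honest users in a reputation system. These models differ from ours and do not determine the cost studied here.

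## 7. CONCLUSION

For binary labels, quadratic loss and randomized recommenders, we have computed the worst-case information cost of $(n,c)$-robustness for all parameter values. Up to an additive $c$ in total, each genuine rater costs $-\frac12\ln(1-e^{-2c/n})$. This cost is incurred even when no attacker appears, and paying it suffices to withstand arbitrary ratings by $n$ sybils. For other smooth strictly proper scoring rules, the answer depends on the rule only through the constant $\Gamma$.
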